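\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S.\arabic{lem}}

\begin{document}

\noindent{\large\bf Near-optimal determination of class-specific variables in log-concave multiple-class classification}

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

\noindent A multiple-class classification rule is easier to interpret when each class is described by its own short list of variables. In nonparametric models, finding such a list generally requires a sample that is exponential in its length, together with a search over subsets. We show that both obstacles disappear when each class is a log-concave reweighting of a common log-concave background. Suppose that a class has $r$ relevant variables among $d$, and that each has an impact of at least $\delta$ in total variation. Then $n=O(r^2\delta^{-4}\log d)$ training samples determine these variables exactly. The procedure is greedy, uses only averages and least squares, and takes $O(nd^2)$ operations. The class densities need not be smooth or well conditioned. The background may have arbitrary independent log-concave coordinates, or be dependent, smooth and strongly log-concave. For every independent background, and $r$ at least logarithmically large, we prove that no procedure can improve this sample size by more than a squared logarithm. We also treat unknown backgrounds and bound the error rate of the resulting classifier.

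\section{Introduction}

When a classifier is used to plan a follow-up study, its predicted labels are not enough. One also wants to know which variables characterize each class. Chen and Chang (2022) approach this question one class at a time. In their model, a class density depends on its own set of variables and is uniform in the others. They read this set off the bandwidths of a greedy kernel estimator, and they ask how many training samples each class should receive. Their theorem concerns the limiting error rate. Recovery of the variables, which is the purpose of the method, is supported by simulation. The idea of comparing each class with a common reference through its own features goes back to Baggenstoss (1999).

Existing theory gives little reason to expect recovery from small samples. The guarantees for greedy bandwidth selection (Liu et al., 2007; Lafferty and Wasserman, 2008) need nonvanishing derivatives and a dimension that is at most logarithmic in the sample size. Comminges and Dalalyan (2012) show that, in regression under smoothness assumptions, the sample must be exponential in the number $r$ of relevant variables. Computation is a second obstacle. On the discrete cube, the model is that of junta distributions (Aliakbarpour et al., 2016), and Beretta (2025) shows that learning them is computationally equivalent to learning sparse parities with noise.

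Convexity is known to help in related problems. Xu et al.\ (2016) give a screening method for convex regression that allows $r=o(n^{4/25})$. Under a Gaussian distribution, Vempala (2010) finds the relevant subspace of a convex set by principal components, and De et al.\ (2022, 2023) use low-order moments to define influences of convex sets and to detect convex truncation. To our knowledge, the sample size needed to determine the variables of a log-concave class has not been identified, even for uniform or Gaussian noise.

We identify it up to a logarithmic factor. If each relevant variable has impact at least $\delta$, it is
\[
 r^2\,\delta^{-4}\log d ,
\]
and a polynomial-time procedure attains it. Estimating a log-concave density on $r$ known variables takes exponentially many samples in $r$ (Kur et al., 2019). Thus the variables of a class can be determined long before its density can be estimated.

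The upper bound comes from an inequality showing that any dependence of a class on a variable, however nonlinear, leaves a trace in a few moments. Its proof uses the moment-map estimate from the proof of the logarithmic Brunn--Minkowski inequality (OpenAI, 2026). The lower bound hides a variable in the facets of a random polytope. Random polytopes in the style of Nazarov (2003) are an established source of lower bounds; see Chen et al.\ (2017).

Section 2.1 describes the model and Section 2.2 states the moment inequality. The algorithm is in Section 2.3, the training sample sizes in Section 2.4, and the error rate in Section 2.5. Section 3 gives examples and Section 4 a summary. The proofs of the theorems are in the Supplementary.

\section{Log-concave Density Classifier with Variable Detection}

\subsection{Nonparametric classifier}

There are $c$ classes with prior probabilities $\pi_y$. Class $y$ has density
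\begin{equation}\label{model}
 f_y(x)=g_y(x_{R_y})\,b(x),\qquad x\in\R^d .
\end{equation}
The set $R_y\subset[d]=\{1,\dots,d\}$ is unknown, and $g_y\ge0$ is an unknown log-concave function. It may, for example, be a multiple of the indicator of a convex set. The background density $b$ satisfies one of two conditions.
\begin{itemize}
\item[(I)] \emph{Independent background.} $b(x)=\prod_j b_j(x_j)$, where each $b_j$ is log-concave with known mean and variance. We standardize these to $0$ and $1$, and put $\xi_j=X_j$ and $\zeta_j=X_j^2-1$.
\item[(D)] \emph{Dependent background.} $b=e^{-B}$ is known, $B\in C^2$, and $\Gamma^{-1}I\preceq B''\preceq\Gamma I$. We put $\xi_j=\partial_jB(X)$ and $\zeta_j=\xi_j^2-\partial_j^2B(X)$.
\end{itemize}
Uniform noise, as in Chen and Chang (2022), is a case of (I). The letter $C$ denotes a large constant that may change from line to line. It is absolute under (I) and depends only on $\Gamma$ under (D).

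When one class is discussed we omit $y$, let $X$ have density $f$, and let $r\ge1$ be an upper bound for $|R|$. For $S\subset[d]$, write $f_S$ and $b_S$ for the marginal densities, and set
\[
 f^S(x)=f_S(x_S)\,b(x_{S^c}\mid x_S),\qquad I_j=\TV\big(f,f^{[d]\setminus\{j\}}\big).
\]
The \emph{impact} $I_j$ measures how much the class changes when variable $j$ is redrawn from the background. It vanishes for $j\notin R$.

The Bayes rule maximizes $\pi_yg_y(x_{R_y})$. Given selected sets $\hat R_y$ and estimates $\hat f_y$ of the marginals on them, we use
\begin{equation}\label{rule}
 \hat y=\argmax_y\ \pi_y\,\hat f_y(x_{\hat R_y})\big/b_{\hat R_y}(x_{\hat R_y}).
\end{equation}

\subsection{Impact determination by moments}

For $j\notin R$, the conditional law of $X_j$ given the other variables is that of the background. Hence
\begin{equation}\label{null}
 \E\xi_j=\E\zeta_j=0,\qquad \Cov(\xi_j,X_i)=\mathbf 1_{i=j}\quad\text{for all }i.
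\end{equation}
Under (D) this follows by integration by parts. For $j\in R$, we measure the failure of \eqref{null} by
\[
 \Delta_j=|\E\xi_j|+|\E\zeta_j|+\rho_j^2,\qquad
 \rho_j=\sup_\ell\big|\Cov(\xi_j,\ell(X))-\partial_j\ell\big|,
\]
where $\ell$ ranges over linear functions of $x_R$ with $\Var\ell(X)=1$. Under (I), $\rho_j^2=\Sigma_{jj}-2+(\Sigma^{-1})_{jj}$ with $\Sigma=\Cov(X_R)$.

\begin{thm}\label{moment}
Under (I) or (D), $I_j\le C\sqrt{r\Delta_j}$ for every $j\in R$. More generally, for every $S\subset[d]$,
\[
 \TV(f,f^S)\le C\sum_{j\in R\setminus S}\sqrt{r\Delta_j}.
\]
\end{thm}

The case $\Delta_j=0$ is closely related to equality in the Pr\'ekopa--Leindler inequality (Dubuc, 1977). For our purpose the dependence on $r$ is essential. The explicit constant in the stability theorem of Figalli et al.\ (2025) for that inequality is $r^{O(r)}$.

\subsection{Variable identification}

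Fix $\alpha\in(0,1/2]$ and a sufficiently large constant $C_1$. Let $L$ be the least odd integer above $C_1\log(2d/\alpha)$. Split the $n$ samples of the class into $L$ batches of size $N=\lfloor n/L\rfloor$, and put $\theta=C_1/\sqrt N$. In each batch compute
\[
 \hat A_j=|\bar\xi_j|+|\bar\zeta_j|,\qquad
 \hat C_{ij}=|\widehat{\Cov}(\xi_j,X_i)-\mathbf 1_{i=j}| .
\]
Let $\hat Q_j(S)$ be the sample variance of the least-squares fit of $\xi_j$ on $(1,X_S)$ in the batch. We write $\med$ for the median over batches.

\medskip
\noindent\textbf{Algorithm 1: Variable selection for an individual class.}
\begin{enumerate}
\item Let $S_1=\{j:\med\hat A_j>\theta\}$.
\item Let $S$ consist of $S_1$ and all $j\notin S_1$ with $\med\hat C_{ij}>\theta$ for some $i\notin S_1$.
\item While some $j\notin S$ has $\med\hat Q_j(S)>\theta$, add it to $S$. Return $\hat R=S$.
\end{enumerate}

The algorithm uses neither $r$ nor the sizes of the impacts. With Gram--Schmidt updates, each addition costs $O(nd)$ operations, so the total is $O(nd^2)$.

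\begin{thm}\label{upper}
Assume (I) or (D), and let $n\ge Cr^2\log(2d/\alpha)$. With probability at least $1-\alpha$, we have $\hat R\subset R$, and every $j\in R\setminus\hat R$ satisfies $\Delta_j\le C\theta$ and
\[
 I_j\le C\sqrt r\,\Big(\frac{\log(2d/\alpha)}{n}\Big)^{1/4}.
\]
In particular, if $\min_{j\in R}I_j\ge\delta$ and $n\ge Cr^2\delta^{-4}\log(2d/\alpha)$, then $\hat R=R$ with probability at least $1-\alpha$.
\end{thm}

Under (I), the classes themselves can supply the background. For each variable, take the median over classes of the median batch mean, and do the same for the standard deviation.

\begin{cor}\label{unknown}
Let the background have independent log-concave coordinates and be otherwise unknown. Suppose that each variable is relevant to fewer than half of the classes, and that each class has $n$ samples and at most $r$ relevant variables. If the variables are standardized by the estimates above, Theorem \ref{upper} holds for all classes together with probability at least $1-c\alpha$.
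\end{cor}

\subsection{Training sample sizes of individual classes}

Let $\mathcal F_b(r,\delta)$ be the set of densities \eqref{model} with $|R|\le r$ and $I_j\ge\delta$ for all $j\in R$. Let $n^*$ be the least sample size for which some procedure returns $R$ with probability at least $1/2$ for every $f\in\mathcal F_b(r,\delta)$. The procedure may know $b$, $r$ and $\delta$, and may use unlimited computation.

\begin{thm}\label{lower}
Let $b$ be any background satisfying (I). Suppose that $d\ge2r$, $\delta\le1/C$ and $r\ge C\log(r\delta^{-1}\log d)$. Then
\[
 \frac{1}{C\log^2(r\delta^{-1}\log d)}\cdot\frac{r^2\log d}{\delta^4}
 \ \le\ n^*\ \le\ C\,\frac{r^2\log d}{\delta^4}.
\]
\end{thm}

When $b$ is known, samples from other classes carry no information about $g_y$. Therefore, for determining the variables of all classes, the allocation $n_y\propto r_y^2/\delta_y^4$ is minimax optimal up to logarithmic factors in this range.

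\subsection{Asymptotic properties of the classification rule}

Let $L^\star$ be the Bayes error rate and $L_n$ the error rate of \eqref{rule}, with $b$ known.

\begin{cor}
If $n_y\ge Cr_y^2\log(2d/\alpha)$ for all $y$, then with probability at least $1-c\alpha$,
\[
 L_n-L^\star\le\sum_y\pi_y\|\hat f_y-f_{y,\hat R_y}\|_1
 +C\sum_y\pi_y\,r_y^{3/2}\Big(\frac{\log(2d/\alpha)}{n_y}\Big)^{1/4}.
\]
The second sum may be restricted to classes with $\hat R_y\ne R_y$.
\end{cor}

Indeed, \eqref{rule} is the plug-in rule for $\tilde f_y=\hat f_y\,b/b_{\hat R_y}$, so its excess error is at most $\sum_y\pi_y\|\tilde f_y-f_y\|_1$. Insert $f_y^{\hat R_y}$ and apply Theorems \ref{moment} and \ref{upper}. No lower bound on the impacts is needed. The first sum is the error of log-concave density estimation in dimensions at most $r_y$.

\section{Examples}

\subsection{Ten-class example}
In the ten-class simulation of Chen and Chang (2022), each class has six normal variables and twenty-four uniform ones. After the normal tails are truncated to $[0,1]$, this is model \eqref{model} under (I). The relevant variables have reduced variances, which is what Step 1 detects.

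\subsection{Variables with uninformative marginals}
Let $b$ be uniform on $[-\sqrt3,\sqrt3]^d$ and let $\epsilon\to0$. If $g\propto\mathbf 1\{|x_1-x_2|\le\epsilon\}$, both marginals tend to the background while both impacts tend to one. Step 2 detects this pair.

If $g\propto\mathbf 1\{|x_1|\le1,\ |x_2-x_1-\epsilon x_3|\le\epsilon^2\}$, then $X_3$ is exactly uniform, and its covariances with the other variables are at most $\epsilon$. Nevertheless $I_3\to1$. Step 1 selects variables 1 and 2. Step 3 then selects variable 3, because $(X_2-X_1)/\epsilon$ predicts it to within $\epsilon$.

\section{Summary}

For log-concave classes, the class-specific variables can be determined in polynomial time from a sample that is quadratic in their number and logarithmic in the dimension. Simple moment tests are minimax optimal for this task up to a squared logarithm. We have not removed that logarithm, and we do not claim that the factor $r_y^{3/2}$ in Section 2.5 is optimal. The lower bound covers independent backgrounds, including the standard Gaussian, which also satisfies (D). The constants have not been tuned for numerical use.

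\section*{Supplementary}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. We also use standard facts about a real log-concave variable $Z$ (Lov\'asz and Vempala, 2007; Carbery and Wright, 2001). First,
\begin{equation}\label{facts}
 \|Z\|_4\le C\|Z\|_2,\qquad P(|Z|\le\epsilon\|Z\|_2)\le C\epsilon .
\end{equation}
Second, if $Z$ has mean $0$ and variance $1$, then $\E e^{|Z|/C}\le2$, its density is at most $1$, and its density is at least $1/C$ on $[-4a,4a]$. Here $a>0$ is an absolute constant.

\subsection{An inequality for directional derivatives}

In this subsection, $\mu$ is a log-concave probability measure on $\R^p$, and $\Pi$ is the projection in $L^2(\mu)$ onto the affine functions. Subscripts on $U,V,u,\psi$ denote derivatives.

The first lemma is the tensor estimate and density lemma of OpenAI (2026), where they are applied to even measures. We need them without symmetry, so we include a proof. Repeated indices are summed.

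\begin{lem}\label{tensor}
Let $\mu\propto e^{-V}$, where $V$ is smooth and convex and $V''$ and its inverse are bounded. Put $D_i=\partial_i-V_i$. There is a positive definite matrix field $\tau$ with $\E\tr(\tau V'')=p$ and the following properties. For $u\in C_c^\infty$, let $H=\tau u''\tau$, $W_i=D_jH_{ij}$ and $F_u=D_iW_i$. Then
\begin{equation}\label{tens}
 \mathcal V_u:=\E\tr(V''H\tau^{-1}H)\ \le\ \E F_u^2-\E W^TV''W .
\end{equation}
Moreover, every $F\in L^2(\mu)$ with $\Pi F=0$ is an $L^2$ limit of functions $F_u$.
\end{lem}

\begin{proof}
Center $\mu$. There is a smooth convex $\psi$, with $\psi''$ and its inverse bounded, such that
\[
 V=x\cdot\nabla\psi-\psi-\log\det\psi''+\text{const}.
\]
It is the Legendre transform of the moment potential of Cordero-Erausquin and Klartag (2015). For the bounds and smoothness, see Fathi and Mikulincer (2022, Proposition 4.4) and Milman (2026, Section 2).

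Let $\tau=(\psi'')^{-1}$. Differentiating the equation gives $D_j\tau_{ij}=-x_i$. Since $D_i$ is the adjoint of $-\partial_i$, we get $\E\tr(\tau V'')=\E\,x\cdot\nabla V=p$. Let
\[
 \cL u=D_i(\tau_{ij}u_j)=\tau_{ij}u_{ij}-x_iu_i,\qquad \phi=(\cL+1)u .
\]
The tensor $\tau_{il}\partial_l\tau_{jk}$ is symmetric in $i,j,k$. Expanding both sides therefore shows that $W=\tau\nabla\phi$, and so $F_u=\cL(\cL+1)u$.

Put $M=\tau u''$ and $J_{ik}=\partial_kW_i$. Then $J=\tau(\phi''-\psi'''W)$. Thus $J+M$ is $\tau$ times a symmetric matrix, and $\tr(J+M)^2\ge0$. The relation $\partial_kD_j=D_j\partial_k-V_{jk}$ and integration by parts give
\begin{align}
 \E F_u^2&=\E\tr J^2+\E W^TV''W,\label{boch}\\
 -\E\tr(JM)&=\mathcal V_u+\E[\partial_kH_{ij}\,\partial_jM_{ki}].\label{idA}
\end{align}
Also $D_kM_{ki}=\cL u_i$, so $\E\tr(JM)=-\E[W_i\cL u_i]=\E[H_{ij}\partial_j\cL u_i]$. Using $\partial_j\cL u_i=\cL u_{ij}+(\partial_j\tau_{kl})u_{ikl}-u_{ij}$, we obtain
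\begin{equation}\label{idB}
 -\E\tr(JM)=\E\tr M^2+\E[\tau_{kl}\,\partial_kH_{ij}\,u_{ijl}]-\E[H_{ij}(\partial_j\tau_{kl})u_{ikl}].
\end{equation}

The three bracketed expressions in \eqref{idA} and \eqref{idB} are invariant under linear changes of coordinates. We may therefore evaluate them at a point where $\tau=I$. Let $N_{ijk}$ be the symmetrization of $u_{il}\psi_{ljk}$ in $i,j$. Then $\partial_kH_{ij}=u_{ijk}-2N_{ijk}$, and the three expressions, with their signs, add up to
\[
 \langle u'''-2N,u'''-N\rangle+\langle u'''-2N,u'''\rangle+\langle N,u'''\rangle=2|u'''-N|^2\ge0 .
\]
Adding \eqref{idA} and \eqref{idB} gives $\mathcal V_u\le-2\E\tr(JM)-\E\tr M^2\le\E\tr J^2$. With \eqref{boch}, this proves \eqref{tens}.

The operator $\cL$ is the weighted Laplacian of the complete metric $\psi''$, so its powers are essentially self-adjoint on $C_c^\infty$ (Chernoff, 1973). Thus $C_c^\infty$ is a core for $\cL(\cL+1)$. If $v\in L^2(\mu)$ is orthogonal to all $F_u$, it lies in the kernel of this operator. So there is a sequence of test functions with $u\to v$ and $F_u\to0$. Along this sequence, $\E\tr(\tau u'')^2=\E uF_u\to0$. Hence $v''=0$ in the sense of distributions, and $v$ is affine.
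\end{proof}

For a smooth convex $U$ and a vector $e$, define
\[
 \cD=\E[U_{ee}-U_e^2]+\E(\Pi U_e)^2 .
\]
In the next two lemmas, $\mu\propto e^{-U-B}$, where $B:\R^p\to(-\infty,\infty]$ is any lower semicontinuous convex function for which this defines a probability measure. The $\ell_i$ are finitely many affine functions.

\begin{lem}\label{exps}
Let $U=\sum_ie^{\ell_i}$ with $\E U^2<\infty$, and let $G=\sum_i\sigma_ie^{\ell_i}$ with $|\sigma_i|\le1$. Then $F=U_e-\Pi U_e$ satisfies $(\E FG)^2\le p\,\cD$.
\end{lem}

\begin{proof}
We first reduce to the setting of Lemma \ref{tensor}. By restricting to large balls, we may assume that $B$ has bounded domain. Replace the exponential by a smooth positive convex function with bounded second derivative that agrees with it on the ranges of the $\ell_i$ over this domain. Now $U''$ is bounded and $\pm G''\preceq U''$.

Next replace $B$ by a mollification of $\inf_y\{B(y)+k|x-y|^2\}$, plus $|x|^2/k$. With a fine enough mollification, these functions tend to $B$ pointwise and are bounded below by $|x|^2/2$ minus a fixed constant. All terms of the claim converge by dominated convergence. So we may apply Lemma \ref{tensor} to $V=U+B$.

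Since $\pm G''\preceq V''$, integration by parts and Cauchy--Schwarz give
\[
 (\E F_uG)^2=(\E\tr HG'')^2\le\E\tr(\tau V'')\,\mathcal V_u=p\,\mathcal V_u .
\]
The function $F_u$ is orthogonal to affine functions, so
\[
 2\E F_uF=2\E F_uU_e=-2\E W^TU''e\le\E W^TV''W+\E U_{ee}.
\]
By \eqref{tens}, $\mathcal V_u\le\E F_u^2-2\E F_uF+\E U_{ee}=\E(F_u-F)^2+\cD$. Now let $F_u\to F$.
\end{proof}

\begin{lem}\label{key}
If $U=\beta^{-1}\log\sum_ie^{\beta\ell_i}$ with $\beta\ge1$, then
$\E|U_e|\le|\E U_e|+8\sqrt{p\,\cD}$.
\end{lem}

\begin{proof}
Add a coordinate $s$. Put $\omega_i=e^{\beta(\ell_i(x)-s)}$ and $\hat U=\sum_i\omega_i=e^{\beta(U-s)}$, and let $\hat\mu\propto e^{-\hat U-B(x)-s}$. Under $\hat\mu$, the vector $x$ has law $\mu$, and $Y=\hat U$ is an independent Gamma$(1/\beta)$ variable. Hence
\[
 \E Y=\beta^{-1},\qquad \E Y^2=\beta^{-1}+\beta^{-2}\le2,\qquad \Cov(\log Y,Y)=1 .
\]
The quadratic form
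\[
 Q(\vartheta)=\sum_i\vartheta_i^2\,\E\omega_i-\Var\Big(\sum_i\vartheta_i\omega_i\Big)
\]
is nonnegative. Indeed, it is minus the second derivative at $t=0$ of $\log\int\exp(-B-s-\sum_ie^{t\vartheta_i}\omega_i)$, which is concave by Pr\'ekopa's theorem.

For $v\in\R$, let $e'=(e,v)$ and $\vartheta_i=\beta(\partial_e\ell_i-v)$. Then
\[
 \hat U_{e'}=\sum_i\vartheta_i\omega_i=\beta Y(U_e-v),\qquad
 \hat U_{e'e'}=\sum_i\vartheta_i^2\omega_i=\beta YU_{ee}+\beta^2Y(U_e-v)^2 .
\]
It follows that $Q(\vartheta)=\E U_{ee}-\Var U_e$ and $\Cov(x,\hat U_{e'})=\Cov(x,U_e)$.

Let $s^\perp$ be the residual of the affine regression of $s=U-\beta^{-1}\log Y$ on $x$. The covariance $\Cov(s^\perp,\hat U_{e'})$ is affine in $v$ with slope $1$, and we choose $v$ to make it zero. With $\hat\Pi$ denoting the affine projection for $\hat\mu$, we then have $\Var(\hat\Pi\hat U_{e'})=\Var(\Pi U_e)$. So $(\hat\mu,\hat U,e')$ and $(\mu,U,e)$ have the same value
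\[
 \cD=Q(\vartheta)+\Var(\hat\Pi\hat U_{e'}).
\]

Take $\sigma_i=\operatorname{sign}\vartheta_i$ and $G=\sum_i\sigma_i\omega_i$. Then $Q(\sigma)\le1$ and $\Var G\le2$. Writing $Q(\cdot,\cdot)$ for the bilinear form,
\begin{align*}
 \E|U_e-v|=\E|\hat U_{e'}|&\le\sum_i\sigma_i\vartheta_i\,\E\omega_i\\
 &=Q(\vartheta,\sigma)+\E[(\hat U_{e'}-\hat\Pi\hat U_{e'})G]+\Cov(\hat\Pi\hat U_{e'},G).
\end{align*}
By Cauchy--Schwarz and Lemma \ref{exps}, this is at most $(1+\sqrt{p+1}+\sqrt2)\sqrt\cD\le4\sqrt{p\,\cD}$. Finally, $|v|\le|\E U_e|+\E|U_e-v|$.
\end{proof}

\subsection{Proof of Theorem \ref{moment}}

\noindent\emph{Approximation.} Write $g=e^{-U}$ and $b=e^{-B}$ with $U$ and $B$ lower semicontinuous. Then $U=\sup_i\ell_i$ for a sequence of affine functions of $x_R$, and $U^{(k)}=k^{-1}\log\sum_{i\le k}e^{k\ell_i}$ tends to $U$ pointwise.

Choose $x_0$ with $f(x_0)>0$, and a sphere around it on which $U+B>(U+B)(x_0)+1$. By compactness, the same inequality holds there with $\max_{i\le k_0}\ell_i+B$ on the left, for some $k_0$. This convex function therefore grows at least linearly, and it bounds $U^{(k)}+B$ from below for $k\ge k_0$. By dominated convergence, both sides of the theorem converge. We may thus assume that $U$ has the form in Lemma \ref{key}. In particular, $U$ is smooth with bounded first and second derivatives.

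We may also assume that $r\Delta_j$ is smaller than a suitable constant for the indices concerned, since otherwise the claim is trivial.

\medskip\noindent\emph{Case (D).} Integration by parts gives
\[
 \E U_j=-\E\xi_j,\qquad \E[U_{jj}-U_j^2]=-\E\zeta_j,\qquad
 \Cov(U_j,\ell)=\partial_j\ell-\Cov(\xi_j,\ell)
\]
for linear $\ell$. Apply Lemma \ref{key} to $f_R=e^{-U}b_R$ on $\R^R$. Here $\cD=-\E\zeta_j+(\E\xi_j)^2+\rho_j^2\le\Delta_j$, so $\E|U_j|\le9\sqrt{r\Delta_j}$. The conditional laws $b(\cdot\mid x_S)$ are $\Gamma^{-1}$-strongly log-concave, so they satisfy a dimension-free $L^1$ Poincar\'e inequality (Bakry and Ledoux, 1996). Hence
\[
 \|f-f^S\|_1=\int\big|g-\E_b[g\mid x_S]\big|\,b\le C\int|\nabla_{S^c}g|\,b\le C\sum_{j\in R\setminus S}\E|U_j| .
\]

\medskip\noindent\emph{Case (I).} The density $f^S$ is obtained by redrawing the variables outside $S$ one at a time, and each redrawing contracts total variation. So $\TV(f,f^S)\le\sum_{j\in R\setminus S}I_j$, and it suffices to bound $I_j$. Since $b_j$ need not be smooth, we apply Lemma \ref{key} in a window around the origin and then extrapolate.

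Write $X_R=(T,Z)$ with $T=X_j$, and $f_R(t,z)=b_j(t)h(t,z)$. The function $h$ is log-concave, and so is $m(t)=\int h(t,z)\,dz$. Fix $\Delta>\Delta_j$ with $r\Delta$ small.

\medskip\noindent\emph{Step 1: a one-dimensional fact.} Let $m_0>0$ be log-concave on $\R$, and let $\epsilon$ be small. We claim that
\begin{equation}\label{oned}
 \int m_0b_j=1,\quad\Big|\int t\,m_0b_j\Big|\le\epsilon,\quad\int t^2m_0b_j\ge1-\epsilon
 \quad\Longrightarrow\quad\max_{[-a,a]}|m_0-1|\le C\epsilon .
\end{equation}
The set $\{m_0>1\}$ is an interval, possibly empty or unbounded. So there is a polynomial $P=P_0+P_1t+P_2t^2$ with $P_2\le0$, $\max_i|P_i|=1$ and $P\,(m_0-1)\ge0$. The hypotheses give $\int|P|\,|m_0-1|\,b_j\le2\epsilon$.

The integral of $|P|\,b_j$ over any interval of length $a$ in $[-4a,4a]$ is at least $1/C$. Hence each of $[-4a,-3a]$, $[-2a,-a]$ and $[a,2a]$ contains a point where $|\log m_0|\le C\epsilon$. On $[-a,a]$, the concave function $\log m_0$ lies above the chord through the last two points and below the line through the first two. This proves \eqref{oned}. In particular, $|m-1|\le C\Delta$ on $[-a,a]$.

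\medskip\noindent\emph{Step 2: linear functions of $Z$.} Let $\kappa(t)\propto(a^2-t^2)_+^3$ be a probability density. It is log-concave and $C^2$, and $\kappa+|\kappa'|\le Cb_j$. Let $\lambda=\lambda(Z)$ be affine with mean $0$ and variance $1$. Then $|\E T\lambda|\le\rho_j\le\sqrt\Delta$. We claim that
\begin{equation}\label{tilt}
 \Big|\iint\kappa'(t)\lambda(z)h(t,z)\,dt\,dz\Big|\le C\sqrt\Delta .
\end{equation}
Choose $s=\pm\sqrt\Delta$ so that $s\,\E T^2\lambda\ge0$. Because $\lambda$ has exponential tails, every square-integrable $\phi$ satisfies
\begin{equation}\label{taylor}
 |\E\phi e^{s\lambda}-\E\phi-s\,\E\phi\lambda|\le C\Delta\|\phi\|_2 .
\end{equation}
Take $\phi=1,T,T^2$. It follows that the log-concave function $m_0(t)=\int he^{s\lambda}dz/\E e^{s\lambda}$ satisfies the hypotheses of \eqref{oned} with $\epsilon=C\Delta$. Since $\int\kappa'=0$, both $\int\kappa'm_0$ and $\int\kappa'm$ are $O(\Delta)$. Now \eqref{taylor} with $\phi=\kappa'(T)/b_j(T)$ gives $|s\,\E\phi\lambda|\le C\Delta$, which is \eqref{tilt}.

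\medskip\noindent\emph{Step 3: the window.} Let $\Phi_0=\int\kappa m=1+O(\Delta)$, and let $\tilde\mu$ have density $\kappa h/\Phi_0$. Since $h_t=-U_th$,
\[
 \tilde\E[U_{tt}-U_t^2]=-\Phi_0^{-1}\int\kappa''(m-1)=O(\Delta).
\]
Write an affine function as $\ell=v_0+v_1t+v_2\lambda(z)$, with $\lambda$ as in Step 2. By Steps 1 and 2,
\[
 \Phi_0\,|\tilde\E U_t\ell|=\Big|\int\big((v_0+v_1t)\kappa\big)'(m-1)+v_2\iint\kappa'\lambda h\Big|\le C\sqrt\Delta\,|v| .
\]
The Gram matrix of $1,T,\lambda$ under $f$ is $I+O(\sqrt\Delta)$, so $|v|\le2\|\ell\|_{L^2(f)}$. Since $\tilde\mu\le Cf_R$, the small-ball bound in \eqref{facts} shows that $|\ell|\ge\|\ell\|_{L^2(f)}/C$ with $\tilde\mu$-probability at least $1/2$. Thus $|v|\le C\|\ell\|_{L^2(\tilde\mu)}$.

It follows that the affine projection of $U_t$ in $L^2(\tilde\mu)$ has norm at most $C\sqrt\Delta$. So $\cD\le C\Delta$ for $\tilde\mu$, and Lemma \ref{key} gives
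\[
 A:=\tilde\E|U_t|\le C\sqrt{r\Delta}.
\]

\medskip\noindent\emph{Step 4: extrapolation.} The function $\bar h_s(t,z)=\max_{|v|\le s}h(t+v,z)$ is jointly log-concave in $(s,t,z)$ for $s\ge0$. Therefore $\Phi(s)=\iint\kappa\bar h_s$ is log-concave. It has $\Phi(0)=\Phi_0$ and $\Phi'(0+)=\iint\kappa|h_t|=A\Phi_0$, so $\Phi(s)\le\Phi_0e^{As}$.

Put $h_0(z)=\int\kappa(t)h(t,z)\,dt$. For every $t$, both $h(t,z)$ and $h_0(z)$ are at most $\int\kappa(t')\bar h_{|t|+a}(t',z)\,dt'$. Using $|x-y|=2\max(x,y)-x-y$, we get
\[
 \|f_R-b_j\otimes h_0\|_1\le2\Phi_0\int e^{A(|t|+a)}b_j(t)\,dt-1-\Phi_0\le C(A+\Delta).
\]
The marginal density of $Z$ is within the same distance of $h_0$. Hence $I_j\le C\sqrt{r\Delta}$. Let $\Delta\downarrow\Delta_j$. \qed

\subsection{Proofs of Theorem \ref{upper} and Corollary \ref{unknown}}

Let $A_j$, $C_{ij}$ and $Q_j(S)$ be the population versions of the three statistics, and let $\mathcal J=\{j:A_j\le1\}$. The assumption on $n$ makes $r\theta$ smaller than any prescribed constant.

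\medskip\noindent\emph{Sampling errors.} The standard deviations of $\xi_j$ and $\zeta_j$ are at most $C(1+A_j)$. For $j\in\mathcal J$, the centered fourth moments of $\xi_j$ and $X_j$ are at most $C$. Under (I), these bounds follow from \eqref{facts}. Under (D), they follow from Gaussian concentration, because $f$ is $\Gamma^{-1}$-strongly log-concave and $\nabla B$ is $\Gamma$-Lipschitz.

Let $Y$ be the affine image of $X_R$ with mean zero and identity covariance, and let $\gamma_j=\Cov(Y,\xi_j)$. The coordinates of $Y$ have bounded fourth moments. By Markov's inequality applied to squared errors, each of the following events has probability at least $0.9$ in a given batch:
\begin{gather*}
 |\hat A_j-A_j|\le C(1+A_j)/\sqrt N\quad(j\in[d]),\qquad
 |\hat C_{ij}-C_{ij}|\le C/\sqrt N\quad(i,j\in\mathcal J),\\
 \|\widehat{\Cov}(Y)-I\|_{\rm F}\le Cr/\sqrt N\le\tfrac12\quad\text{and}\quad|\hat\gamma_j-\gamma_j|^2\le Cr/N\le\theta/4\quad(j\in\mathcal J).
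\end{gather*}
By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ each of these $O(d^2)$ events holds in a majority of the batches.

For $S\subset R$, the quantity $Q_j(S)$ is the supremum of $(v\cdot\gamma_j)^2/|v|^2$ over a subspace determined by $S$. The statistic $\hat Q_j(S)$ is the supremum of $(v\cdot\hat\gamma_j)^2/(v^T\widehat{\Cov}(Y)v)$ over the same subspace. Also, $\gamma_j=0$ for $j\notin R$ by \eqref{null}. If $C_1$ is large, we conclude the following for all $S\subset R$ at once:
\begin{itemize}
\item[(a)] $|\med\hat A_j-A_j|\le\theta(1+A_j)$ for all $j$;
\item[(b)] $|\med\hat C_{ij}-C_{ij}|\le\theta$ for $i,j\in\mathcal J$;
\item[(c)] $\med\hat Q_j(S)\le\theta$ for $j\notin R$, and $Q_j(S)\le C(\med\hat Q_j(S)+\theta)$ for $j\in\mathcal J$.
\end{itemize}

\noindent\emph{No false selections.} By (a), every $j\notin S_1$ has $A_j\le4\theta$, and so lies in $\mathcal J$. By \eqref{null}, (a) and (b), Steps 1 and 2 select only variables in $R$. By (c) and induction, so does Step 3.

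\medskip\noindent\emph{Missed variables.} Let $M=R\setminus\hat R$. For $i,j\in M$,
\[
 A_j\le4\theta,\qquad C_{ij}\le2\theta,\qquad Q_j(\hat R)\le C\theta .
\]
The covariance matrices of $X_M$ and $\xi_M$ have operator norm at most $C$. Under (I) the bound is $1+2r\theta$, and under (D) it follows from the Poincar\'e inequality.

Let $\ell=v\cdot X_M+\lambda(X_{\hat R})$ be linear with variance one. Then $\lambda$ has standard deviation at most $1+C|v|$. For $j\in M$, the number $e_j=\Cov(\xi_j,\ell)-v_j$ satisfies
\[
 |e_j|\le2\theta\sqrt r\,|v|+C\sqrt\theta\,(1+|v|)\le C\sqrt\theta\,(1+|v|).
\]
Therefore
\[
 |v|\le|\Cov(\xi_M,\ell)|+|e|\le C+C\sqrt{r\theta}\,(1+|v|).
\]
Since $r\theta$ is small, $|v|\le C$. Hence $\rho_j\le C\sqrt\theta$ and $\Delta_j\le C\theta$. Theorem \ref{moment} now gives Theorem \ref{upper}.

\medskip\noindent\emph{Unknown background.} For the analysis, use units in which the true background is standardized. In a class with $j\notin R_y$, the median batch mean and standard deviation of $X_j$ are within $C/\sqrt N$ of $0$ and $1$. This adds $2d$ events per class to the union bound. Such classes form a majority, so the medians over classes have the same accuracy.

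Standardizing by these estimates changes $\hat A_j$ by at most $C(1+\hat A_j)/\sqrt N$, and $\hat C_{ij}$ by at most $C(1+\hat C_{ij})/\sqrt N$. It multiplies $\hat Q_j(S)$ by a factor in $[1/2,2]$. So (a)--(c) remain valid for large $C_1$, and the rest of the proof is unchanged. \qed

\subsection{Proof of Theorem \ref{lower}}

The upper bound is Theorem \ref{upper}. For the lower bound, let $C_2$ be a large absolute constant and set
\[
 k=r-1,\quad w=\frac{r\log d}{\delta},\quad q=C_2\log w,\quad
 \Lambda=\frac{k}{8q},\quad\gamma=\frac{2560\,\delta}{\Lambda}.
\]
The hypotheses ensure that $w$ and $d$ are large, $q\ge8$, $\Lambda\ge1$, and $\Lambda\gamma$ is small. We show that no procedure succeeds if
\begin{equation}\label{small}
 1\le n\le\Lambda^2\delta^{-4}\log d\,/\,C .
\end{equation}

\noindent\emph{Step 1: a random convex set.} Fix $j\in\{r,\dots,d\}$. Let
\[
 \Omega=\{(t,z)\in\R\times\R^k:\ |t|\le1/\gamma,\ |z|\le1\},
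\]
with the measure $d\lambda=b_j(t)\,dt\,dz$. Take a Poisson process of triples $(u,h,\sigma)\in S^{k-1}\times(0,\infty)\times\{\pm1\}$. Its intensity $\nu$ is uniform in $u$ and $\sigma$, is proportional to $h^{q-1}dh$, and is normalized by $\nu\{u\cdot z>h\}=\Lambda|z|^q$. Let $K$ be the set of points of $\Omega$ that satisfy
\[
 u\cdot z\le h\,(1+\sigma\gamma t/q)
\]
for every triple of the process. The set $K$ is convex, and $\lambda(K)>0$ almost surely. Let $P_K$ be $\lambda$ conditioned on $K$. As $t$ changes, some facets of the section of $K$ move inward and the others move outward.

For $x=(t,z)\in\Omega$, let $H_x$ be the set of triples whose constraint $x$ violates. Then $P(x\in K)=e^{-\nu(H_x)}$, where
\[
 \nu(H_x)=\Lambda|z|^q\chi(t),\qquad\chi(t)=\tfrac12\sum_{\sigma=\pm1}(1+\sigma\gamma t/q)^{-q}.
\]
We have $1\le\chi(t)\le\min(4,1+C\gamma^2t^2)$. Let $P_*$ have density $e^{-\nu(H_x)}/\E\lambda(K)$ with respect to $\lambda$.

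\medskip\noindent\emph{Step 2: overlaps.} Let $\bar H_z=\{u\cdot z>h(1-1/q)\}$. Then
\[
 H_{(t,z)}\subset\bar H_z,\qquad\nu(\bar H_z)\le4\Lambda|z|^q,\qquad
 \bar H_z\cap\bar H_{z'}\subset\bar H_{(z+z')/2}.
\]
Let $z,z_1,\dots,z_n$ be independent, with rotation-invariant laws on the unit ball. Each event $z\cdot z_i>1/2$ has probability at most $e^{-k/8}$. Outside it, $|z+z_i|^2\le3$. Hence
\begin{equation}\label{overlap}
 \E\exp\nu\Big(\bar H_z\cap\bigcup_i\bar H_{z_i}\Big)
 \le\exp\big(4n\Lambda(3/4)^{q/2}\big)+ne^{4\Lambda-k/8}\le1+w^{-10}.
\end{equation}
The last inequality holds for large $C_2$, because $n\le w^4$, $\Lambda\le w$ and $4\Lambda-k/8\le-k/16\le-q/2$.

\medskip\noindent\emph{Step 3: samples from $K$ resemble samples from $P_*$.} Let $\bar P=\E P_K^{\otimes n}$, and let $\mathcal E$ be the event that $x_1,\dots,x_n\in K$. By Jensen's inequality, the density of $\bar P$ at $(x_1,\dots,x_n)$ is
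\[
 \E[\mathbf 1_{\mathcal E}\lambda(K)^{-n}]\ge P(\mathcal E)\,\big(\E[\lambda(K)\mid\mathcal E]\big)^{-n}.
\]
Here $P(\mathcal E)\ge\prod_ie^{-\nu(H_{x_i})}$. By independence of the process on disjoint sets,
\[
 \E[\lambda(K)\mid\mathcal E]=\E\lambda(K)\int\exp\nu\Big(H_x\cap\bigcup_iH_{x_i}\Big)\,dP_*(x).
\]
Take logarithms, and use Jensen's inequality again together with \eqref{overlap}. This gives
\begin{equation}\label{close}
 \KL(P_*^{\otimes n}\,\|\,\bar P)\le nw^{-10}\le w^{-6}.
\end{equation}

\medskip\noindent\emph{Step 4: the variable $t$ has a large impact.} Put $Y_1=\lambda(K)$ and
\[
 Y_2=\int_K\int\mathbf 1\{(t',z)\in K\}\,b_j(t')\,dt'\,d\lambda(t,z).
\]
Redrawing $t$ moves a sample of $P_K$ out of $K$ with probability $1-Y_2/Y_1$. This is therefore a lower bound for the impact of $t$. By \eqref{overlap} with a single $z_1$, we have $\E Y_i^2\le(1+w^{-10})(\E Y_i)^2$ for $i=1,2$. So, with probability at least $0.99$, both $Y_i$ are within a factor $1\pm\delta$ of their means.

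Let $(t,z)\sim P_*$ and $t'\sim b_j$ be independent. Then
\[
 \frac{\E Y_2}{\E Y_1}=\E\Big[\mathbf 1\{|t'|\le1/\gamma\}\exp\big(-\nu(H_{(t',z)}\setminus H_{(t,z)})\big)\Big].
\]
On $[-1/\gamma,1/\gamma]$, the derivative of $(1+\sigma\gamma t/q)^{-q}$ has sign $-\sigma$ and absolute value at least $\gamma/4$. One of the two values of $\sigma$ therefore gives
\[
 \nu(H_{(t',z)}\setminus H_{(t,z)})\ge\Lambda\gamma\,|z|^q\,|t-t'|/8 .
\]
Given $t$, the density of $v=|z|^q$ is proportional to $v^{8\Lambda-1}e^{-\Lambda\chi(t)v}$, which is nondecreasing on $[0,1]$. Also $b_j\le1$. Hence, with probability at least $1/4$, we have both $|z|^q\ge1/2$ and $|t-t'|\ge1/4$. It follows that
\[
 1-\E Y_2/\E Y_1\ge\tfrac14\big(1-e^{-\Lambda\gamma/64}\big)\ge\Lambda\gamma/512=5\delta .
\]
Thus the impact of $t$ under $P_K$ is at least $2\delta$ with probability at least $0.99$.

\medskip\noindent\emph{Step 5: embedding in the model.} For small $\epsilon>0$, define
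\[
 f_{j,K}(x)\propto\mathbf 1\{(x_j,\,x_1/\epsilon,\dots,x_k/\epsilon)\in K\}\,b(x).
\]
This has the form \eqref{model} with $R=\{1,\dots,k,j\}$. Each of the first $k$ variables has impact at least $1-2\epsilon$.

Each $b_i$ is continuous and positive at $0$. Hence, as $\epsilon\to0$, the law of $(X_j,X_1/\epsilon,\dots,X_k/\epsilon)$ tends to $P_K$ in total variation, uniformly in $K$ and $j$. Fix $\epsilon\le1/4$ so that this distance is below $\min(\delta/2,\,0.01/n)$. Then $f_{j,K}\in\mathcal F_b(r,\delta)$ with probability at least $0.99$.

In the rescaled coordinates, let $P_{*,j}$ be the product of $P_*$ with the background laws of the remaining variables. Suppose that a procedure returns $R$ with probability at least $1/2$ throughout $\mathcal F_b(r,\delta)$. Average over $K$, and apply \eqref{close} with Pinsker's inequality. For every $j$, the procedure then identifies $j$ under $P_{*,j}^{\otimes n}$ with probability at least $0.4$.

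\medskip\noindent\emph{Step 6: Fano's inequality.} Let $P_0$ have density proportional to $e^{-\Lambda|z|^q}\mathbf 1\{|z|\le1\}\prod_{i\ge r}b_i(x_i)$. It does not depend on $j$. The density of $P_{*,j}$ with respect to $P_0$ is $\eta/\E_0\eta$, where
\[
 \eta=e^{-\Lambda|z|^q(\chi(x_j)-1)}\,\mathbf 1\{|x_j|\le1/\gamma\},\qquad
 0\le1-\eta\le C\Lambda\gamma^2x_j^2 .
\]
Since $\Lambda\gamma^2$ is small, $\E_0\eta\ge1/2$, and
\[
 \KL(P_{*,j}\,\|\,P_0)\le\frac{\Var_0\eta}{(\E_0\eta)^2}\le C\Lambda^2\gamma^4\le\frac{C\delta^4}{\Lambda^2}.
\]
By Fano's inequality, the average probability of identifying $j$ is at most
\[
 \frac{Cn\delta^4/\Lambda^2+\log2}{\log(d-k)} .
\]
Under \eqref{small} this is below $0.4$, which contradicts Step 5. Since $\Lambda\ge r/(C\log w)$, the theorem follows. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Aliakbarpour, M., Blais, E. and Rubinfeld, R. (2016). Learning and testing junta distributions. \emph{COLT}.

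Baggenstoss, P. M. (1999). Class-specific feature sets in classification. \emph{IEEE Trans. Signal Process.} 47.

Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123.

Beretta, L. (2025). New statistical and computational results for learning junta distributions. arXiv:2505.05819.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.

Chen, W.-P. N. and Chang, Y.-c. I. (2022). Determination of class-specific variables in nonparametric multiple-class classification. arXiv:2205.03623.

Chen, X., Freilich, A., Servedio, R. A. and Sun, T. (2017). Sample-based high-dimensional convexity testing. arXiv:1706.09362.

Chernoff, P. R. (1973). Essential self-adjointness of powers of generators of hyperbolic equations. \emph{J. Funct. Anal.} 12.

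Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} 40.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. \emph{J. Funct. Anal.} 268.

De, A., Nadimpalli, S. and Servedio, R. A. (2022). Convex influences. \emph{ITCS}. arXiv:2109.03107.

De, A., Nadimpalli, S. and Servedio, R. A. (2023). Testing convex truncation. arXiv:2305.03146.

Dubuc, S. (1977). Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales. \emph{Ann. Inst. Fourier} 27.

Fathi, M. and Mikulincer, D. (2022). Stability estimates for invariant measures of diffusion processes, with applications to stability of moment measures and Stein kernels. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 23.

Figalli, A., van Hintum, P. and Tiba, M. (2025). Sharp quantitative stability for the Pr\'ekopa--Leindler and Borell--Brascamp--Lieb inequalities. arXiv:2501.04656, version of October 2026.

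Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. \emph{Ann. Statist.} 36.

Liu, H., Lafferty, J. and Wasserman, L. (2007). Sparse nonparametric density estimation in high dimensions using the rodeo. \emph{AISTATS}.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

Milman, E. (2026). Presenting a simple proof of the KLS theorem via the moment map. arXiv:2612.30976.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807.

OpenAI (2026). The logarithmic Brunn--Minkowski conjecture. Preprint, September 23, github.com/openai/math.

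Vempala, S. (2010). Learning convex concepts from Gaussian distributions with PCA. \emph{FOCS}.

Xu, M., Chen, M. and Lafferty, J. (2016). Faithful variable screening for high-dimensional convex regression. \emph{Ann. Statist.} 44.

\endgroup
\end{document}
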